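# Fair Representation: Proving Tight Multiple Group Fairness Guarantees by Pairing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Wong, and Kankanhalli proved that a fair and discriminative representation bounds seven group fairness measures for every downstream predictor. Their bounds are tight, are computed by linear programs in 32 and 64 variables, and are linearly controlled by the fairness and discriminativeness coefficients. We give a short, self-contained proof of this theorem. We pair members of the two sensitive groups who share a representation, and record the labels of the pairs in a $2\times2$ table. Fairness forces many pairs, discriminativeness forces most pairs to agree, and the agreeing pairs bound every separation and calibration measure. One explicit example attains all of these bounds. The result is a single system of linear constraints in four variables, which also gives explicit constants and closed forms.

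**Index Terms:** Fair Representation, Group Fairness, Maximal Coupling

## 1 Introduction

A data owner who releases a representation rarely controls what is later predicted from it. A fairness guarantee must therefore hold for all predictors, including adversarial ones. Hiding the sensitive attribute is enough for statistical parity. It is not enough for notions that compare people with the same target label.

Shen *et al.* [1] showed that discriminativeness closes this gap. If the sensitive attribute is hard to predict from the representation and the target is easy to predict, then seven group fairness notions hold approximately. Their main theorem, summarized in their Table 2, has three parts: exact guarantees (Theorem 3), tight approximate guarantees (Claims 1 and 2), and linear control (Corollary 1).

Their proof treats separation and calibration separately. For separation, it derandomizes the predictor and reduces to a sign-constrained program on three bits. For calibration, it evaluates a supremum over predictors and reduces to another program on four bits. Each program is then linearized, and linear control is inferred from how a linear program depends on its parameters.

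We replace these steps with one observation: two people from different groups who share both a representation and a label are treated alike by every predictor. It is enough to count such pairs. This has three consequences.

- One pairing formula gives the separation and calibration bounds together. Linear control follows by adding inequalities, with explicit constants.
- One binary predictor shows that these bounds are tight and equal the values of both programs of [1]. We thus recover the full theorem in the binary setting in which it is stated.
- The four-variable program is small enough to solve by hand for four of the notions.

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 treats the exact case as a warm-up. Section 5 contains the entire proof of the main theorem. Section 6 derives further consequences, and Section 7 concludes.

## 2 Related Work

**Guarantees from Fair Representation.** The bound on statistical parity goes back to Feldman *et al.* [2] and McNamara *et al.* [3]. Madras *et al.* [4] bound separation using adversaries that see the target label. The theorem proved here is due to Shen *et al.* [1], and we know of no other proof of its tight bounds. Our comparison is with the argument outlined in their main text, which defers details to a supplement. The idea of letting the bits of a representation record signs, used in our example, is also theirs.

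**Couplings and Matchings.** Our pairing is the diagonal part of the classical maximal coupling [5, Prop. 4.7], with the two labels drawn independently given the representation. Transport between sensitive groups is an established tool in fairness, used for example by Dwork *et al.* [6], Xian *et al.* [7], and Kim *et al.* [8]. What we add is that the label table of this coupling determines the worst case in [1] exactly.

**Fairness Trade-offs.** Zhao and Gordon [9] bound the error of fair classifiers from below by the gap in base rates. Proposition 2 below is a bound of that kind. Smola and Smola [10] bound predictive signal by the violations of independence and separation. That forces some unfairness, whereas we ask how large unfairness can be.

## 3 Preliminary

### 3.1 Problem Formulation

**Notation.** Let $S,Y\in\{0,1\}$ be the sensitive and target attributes, and let $Z\in\mathbb R^d$, $d\ge1$, be the representation. A predictor is a measurable $h:\mathbb R^d\to[0,1]$, giving the probability of a positive prediction. The base rates
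$$r=P(S=1),\qquad a=P(Y=1\mid S=0),\qquad b=P(Y=1\mid S=1)$$
are fixed in $(0,1)$. They determine $p=P(Y=1)$ and the constants
$$\pi_s^y=P(Y=y\mid S=s),\qquad \bar\pi^y=\max(\pi_0^y,\pi_1^y),\qquad w_s^y=\frac{P(S=s)}{P(Y=y)}.$$

Let $\mathcal Z_s$, $\mathcal Z^y$, and $\mathcal Z_s^y$ be the densities of $Z$ given $S=s$, given $Y=y$, and given both. Densities and integrals refer to a common dominating measure, such as the law of $Z$, so the distribution of $Z$ is arbitrary. With $f_s^y=\pi_s^y\mathcal Z_s^y$,
$$\mathcal Z_s=f_s^0+f_s^1,\qquad \mathcal Z^y=w_0^yf_0^y+w_1^yf_1^y,\qquad \int f_s^y=\pi_s^y. \tag{1}$$

### 3.2 Fairness and Discriminativeness

For probability densities $\mathcal P$ and $\mathcal Q$, the total variation distance is
$$d_{TV}(\mathcal P,\mathcal Q)=\frac12\int|\mathcal P-\mathcal Q|=1-\int\min(\mathcal P,\mathcal Q)=\max_{0\le h\le1}\Big|\int h(\mathcal P-\mathcal Q)\Big|.$$

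**Definition 1** ([1]). Let $\alpha,\beta\in[0,1]$. The representation is *$\alpha$-fair* if $d_{TV}(\mathcal Z_0,\mathcal Z_1)\le\alpha$, and *$\beta$-discriminative* if $1-d_{TV}(\mathcal Z^0,\mathcal Z^1)\le\beta$. We call it *admissible* if both hold, that is,
$$\int\min(\mathcal Z_0,\mathcal Z_1)\ge1-\alpha,\qquad \int\min(\mathcal Z^0,\mathcal Z^1)\le\beta. \tag{2}$$

### 3.3 Group Fairness

For $y\in\{0,1\}$, put
$$\mathrm{Sep}_y=\Big|\int h\,(\mathcal Z_1^y-\mathcal Z_0^y)\Big|,$$
$$\mathrm{Cal}_y=\frac12\sum_t\big|P(Y=y,h(Z)=t\mid S=1)-P(Y=y,h(Z)=t\mid S=0)\big|.$$
For non-discrete scores, the sum may be read as a total variation norm. Either reading gives $\mathrm{Cal}_y\le\frac12\int|f_1^y-f_0^y|$ by the triangle inequality.

**Table 1. The Seven Notions of [1].**

| Category | Notion | Definition |
|---|---|---|
| Independence | Statistical Parity (SP) | $\lvert\int h(\mathcal Z_1-\mathcal Z_0)\rvert$ |
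| Separation | Disparity of Opportunity (DOpp) | $\mathrm{Sep}_1$ |
| | Disparity of Regret (DR) | $\mathrm{Sep}_0$ |
| | Disparity of Odds (DOdds) | $(\mathrm{Sep}_0+\mathrm{Sep}_1)/2$ |
| Calibration | Disparity of Positive Calibration (DPC) | $\mathrm{Cal}_1$ |
| | Disparity of Negative Calibration (DNC) | $\mathrm{Cal}_0$ |
| | Disparity of Calibration (DC) | $(\mathrm{Cal}_0+\mathrm{Cal}_1)/2$ |

For a notion $OBJ$, the tight guarantee $OP(OBJ)$ is its supremum over all admissible representations and all predictors.

Shen *et al.* identify $OP(OBJ)$ with the value of a restricted problem. Say that a function *has sign $j$*, for a bit $j$ of the representation, if it is nonnegative where $j=1$ and nonpositive where $j=0$. Their restrictions [1, Eqs. (5), (6)] are as follows.

- **RP1, for separation.** Here $Z=(i,j,k)\in\{0,1\}^3$ and $h=i$. The functions $\mathcal Z_1-\mathcal Z_0$ and $\mathcal Z^1-\mathcal Z^0$ have signs $j$ and $k$.
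- **RP2, for calibration.** Here $Z=(i,j,k,l)\in\{0,1\}^4$ and $h$ is arbitrary. The functions $\mathcal Z_1-\mathcal Z_0$, $\mathcal Z^1-\mathcal Z^0$, $f_1^0-f_0^0$, and $f_1^1-f_0^1$ have signs $i$, $j$, $k$, and $l$.

We write $RP(OBJ)$ for the value of whichever problem applies. Finite sets embed in $\mathbb R^d$, so $RP(OBJ)\le OP(OBJ)$.

## 4 Proving Perfect Fairness

**Theorem 1.** *If $Z$ is $0$-fair and $0$-discriminative, all seven notions vanish for every predictor.*

*Proof.* The densities $\mathcal Z^0$ and $\mathcal Z^1$ do not overlap, so $Y$ is almost surely a function of $Z$. Since $Z$ has the same law in both groups, so does $(Z,Y)$. ∎

In other words, everyone can be paired with a member of the other group who has the same representation and label. The general proof measures how much of this pairing survives.

## 5 Proving Approximate Fairness

Think of $m_{uv}$ as the mass of pairs whose group-0 member has label $u$ and whose group-1 member has label $v$. Each group has total mass 1. Put $c_{uv}=\min(w_0^u,w_1^v)$, and let $\mathcal M$ be the set of nonnegative $2\times2$ tables $m$ with
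$$m_{y0}+m_{y1}\le\pi_0^y,\qquad m_{0y}+m_{1y}\le\pi_1^y\qquad(y=0,1), \tag{3a}$$
$$m_{00}+m_{01}+m_{10}+m_{11}\ge1-\alpha, \tag{3b}$$
$$c_{01}m_{01}+c_{10}m_{10}\le\beta. \tag{3c}$$
These say that nobody is paired twice, most people are paired, and few pairs disagree. Define the affine functions
$$L_{\mathrm{Sep}_y}(m)=1-\frac{m_{yy}}{\bar\pi^y},\qquad L_{\mathrm{Cal}_y}(m)=\frac{\pi_0^y+\pi_1^y}{2}-m_{yy}. \tag{4}$$
Let $L_{\mathrm{DOdds}}$ and $L_{\mathrm{DC}}$ be their respective averages over $y$. Below, "the six notions" are those other than SP.

### 5.1 From a Representation to a Table

**Lemma 1.** *For every admissible representation, there is $m\in\mathcal M$ such that $OBJ\le L_{OBJ}(m)$ for the six notions and every predictor.*

*Proof.* With $0/0=0$, define
$$q_{uv}=\frac{f_0^u\,f_1^v}{\max(\mathcal Z_0,\mathcal Z_1)},\qquad m_{uv}=\int q_{uv}.$$
By (1),
$$\sum_v q_{uv}\le f_0^u,\qquad \sum_u q_{uv}\le f_1^v,\qquad \sum_{u,v}q_{uv}=\min(\mathcal Z_0,\mathcal Z_1).$$
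Integrating and using (2) gives (3a) and (3b). The same inequalities and (1) give
$$\mathcal Z^0\ge w_0^0q_{01}+w_1^0q_{10},\qquad \mathcal Z^1\ge w_1^1q_{01}+w_0^1q_{10}.$$
Hence $\min(\mathcal Z^0,\mathcal Z^1)\ge c_{01}q_{01}+c_{10}q_{10}$, and integrating gives (3c).

Finally, $q_{yy}\le\min(f_0^y,f_1^y)$, so every predictor satisfies
$$\mathrm{Sep}_y\le1-\int\min\Big(\frac{f_0^y}{\pi_0^y},\frac{f_1^y}{\pi_1^y}\Big)\le1-\frac{m_{yy}}{\bar\pi^y},$$
$$\mathrm{Cal}_y\le\frac12\int|f_1^y-f_0^y|\le\frac12\int(f_0^y+f_1^y-2q_{yy})=\frac{\pi_0^y+\pi_1^y}{2}-m_{yy}.$$
Averaging over $y$ covers DOdds and DC. ∎

### 5.2 From a Table to a Representation

Lemma 1 loses nothing in the worst case. The worst predictor outputs $S\oplus Y$, the sum modulo 2, on everyone outside the agreeing pairs.

**Lemma 2.** *For every $m\in\mathcal M$, there is an admissible $Z=(H,J,K)\in\{0,1\}^3$ such that:*

1. *the predictor $H$ has $OBJ=L_{OBJ}(m)$ for the six notions, and the predictor $J$ has $\mathrm{SP}=1-\sum m_{uv}$;*
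2. *the functions $\mathcal Z_1-\mathcal Z_0$, $\mathcal Z^1-\mathcal Z^0$, $f_1^0-f_0^0$, and $f_1^1-f_0^1$ have signs $J$, $K$, $H$, and $1-H$.*

*Proof.* For each $(u,v)$, pair a mass $m_{uv}$ of group 0 having label $u$ with an equal mass of group 1 having label $v$. This is possible by (3a). Everyone else is single. Let $e=1$ if $b\ge a$ and $e=0$ otherwise. Assign the following bits, giving partners the same ones.

| Unit | $H$ | $J$ | $K$ |
|---|---|---|---|
| Single in group $s$ with label $y$ | $s\oplus y$ | $s$ | $y$ |
| Disagreeing pair $(u,v)$, $u\ne v$ | $u$ | $0$ | $u$ if $w_0^u\ge w_1^v$, otherwise $v$ |
| Agreeing pair $(y,y)$ | $e$ | $0$ | $y$ |

*The bit $J$.* Pairs cancel in $\mathcal Z_1-\mathcal Z_0$, and singles have $J=S$. So this difference has sign $J$. Both $d_{TV}(\mathcal Z_0,\mathcal Z_1)$ and the SP of $J$ equal the mass of singles in one group, which is $1-\sum m_{uv}\le\alpha$.

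*The bit $K$.* By (1), each unit contributes at least as much to $\mathcal Z^K$ as to $\mathcal Z^{1-K}$. So $\mathcal Z^1-\mathcal Z^0$ has sign $K$. Only disagreeing pairs contribute to the smaller density $\mathcal Z^{1-K}$, which gives
$$\int\min(\mathcal Z^0,\mathcal Z^1)=c_{01}m_{01}+c_{10}m_{10}\le\beta.$$

*The bit $H$.* Agreeing pairs cancel in $f_1^y-f_0^y$, and everyone else has $H=S\oplus Y$. What remains is a positive mass $\pi_1^y-m_{yy}$ on $\{H=1-y\}$ and a negative mass of size $\pi_0^y-m_{yy}$ on $\{H=y\}$. This gives the last two signs and $\mathrm{Cal}_y=L_{\mathrm{Cal}_y}(m)$.

Among people with label $y$, those with $H\ne e$ are exactly the members of one group $s$ who are outside the agreeing pairs. Here $s=y$ if $b\ge a$, and $s=1-y$ otherwise. In both cases $\pi_s^y=\bar\pi^y$. Given $Y=y$, the event $H\ne e$ therefore has probability $1-m_{yy}/\bar\pi^y$ in one group and $0$ in the other. Thus $\mathrm{Sep}_y=L_{\mathrm{Sep}_y}(m)$. The same predictor serves both labels, so the averages are attained too. ∎

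### 5.3 Results on All Seven Notions

**Theorem 2** (Main theorem of [1], in explicit form). *Fix $a,b,r\in(0,1)$ and $\alpha,\beta\in[0,1]$.*

*(i) An admissible representation exists if and only if $\mathcal M\neq\emptyset$. In that case $OP(\mathrm{SP})=\alpha$, and the other six notions satisfy*
$$OP(OBJ)=RP(OBJ)=\max_{m\in\mathcal M}L_{OBJ}(m).$$
*All these values are attained.*

*(ii) Let $c=\min(c_{01},c_{10})=\min(r,1-r)/\max(p,1-p)$ and $\delta=\alpha+\beta/c$. Every predictor on an admissible representation satisfies*
$$\mathrm{SP}\le\alpha,\qquad \mathrm{Sep}_y\le\frac{\delta}{\bar\pi^y},\qquad \mathrm{Cal}_y\le\delta-\frac{|a-b|}{2}.$$
*In particular, all seven notions are at most $C\max(\alpha,\beta)$, where $C=(1+1/c)/\min(\bar\pi^0,\bar\pi^1)$.*

*Proof.* (i) The existence criterion follows from the two lemmas. In Lemma 2, the representation $(H,J,K)$ is feasible for RP1, and its relabeling $(J,K,H,1-H)$ is feasible for RP2. Apply that lemma to a maximizer in the compact set $\mathcal M$. Together with Lemma 1, this gives
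$$\max_{\mathcal M}L_{OBJ}\le RP(OBJ)\le OP(OBJ)\le\max_{\mathcal M}L_{OBJ}.$$

The bound $\mathrm{SP}\le\alpha$ is immediate from Definition 1. To attain it, scale any $m\in\mathcal M$ down to total mass $1-\alpha$, which preserves (3), and use the predictor $J$.

(ii) Take $m$ from Lemma 1. By (3b) and (3c), $m_{00}+m_{11}\ge1-\delta$. By (3a), $m_{1-y,1-y}\le1-\bar\pi^y$. Hence $m_{yy}\ge\bar\pi^y-\delta$. Substituting into (4) gives the bounds. ∎

## 6 Discussions on the Guarantees

The proof of the main theorem is complete. We now read two further facts from $\mathcal M$, writing $t_+=\max(t,0)$.

### 6.1 Solving the Programs

By (4), the tight bounds on DOpp and DPC depend only on the least possible $m_{11}$. Those on DR and DNC depend only on the least possible $m_{00}$.

**Proposition 1.** *If $\mathcal M\ne\emptyset$, then*
$$OP(\mathrm{DOpp})=1-\frac{x^*}{\max(a,b)},\qquad OP(\mathrm{DPC})=\frac{a+b}{2}-x^*,$$
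*where*
$$x^*=\left(\max\left\{a+b-1,\ a-\frac{\beta}{c_{10}},\ b-\frac{\beta}{c_{01}},\ \frac{c_{10}a+c_{01}b-\beta}{c_{10}+c_{01}}\right\}-\alpha\right)_+.$$
*Replacing $(a,b,c_{10},c_{01})$ by $(1-a,1-b,c_{01},c_{10})$ gives $OP(\mathrm{DR})$ and $OP(\mathrm{DNC})$.*

*Proof.* Put $U(x)=(a-\alpha-x)_+$ and $V(x)=(b-\alpha-x)_+$. Expanding the positive parts shows that $x\ge x^*$ is equivalent to
$$x\ge0,\qquad U(x)\le1-b,\qquad V(x)\le1-a,\qquad c_{10}U(x)+c_{01}V(x)\le\beta. \tag{5}$$
For $m\in\mathcal M$, (3a) and (3b) give $U(m_{11})\le m_{10}\le1-b$ and $V(m_{11})\le m_{01}\le1-a$. With (3c), this shows that $m_{11}$ satisfies (5). So $x^*\le m_{11}\le\min(a,b)$.

Conversely, evaluate $U$ and $V$ at $x^*$ and take
$$m_{11}=x^*,\qquad m_{10}=U,\qquad m_{01}=V,\qquad m_{00}=\min(1-a-V,\ 1-b-U).$$
Nonnegativity and (3c) follow from (5). We have $x^*+U=\max(x^*,a-\alpha)\le a$ and likewise $x^*+V\le b$, so (3a) holds. The total mass is
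$$\min(1-a+x^*+U,\ 1-b+x^*+V)\ge1-\alpha.$$
Thus $\min_{\mathcal M}m_{11}=x^*$. Exchanging the two labels gives the last statement. ∎

For example, let $a=b=r=\frac12$, so that $c_{01}=c_{10}=1$. The tight bound on DOpp and DR is $\min(1,2\alpha+\beta)$. By (3b) and (3c), DOdds is at most $\min(1,\alpha+\beta)$. This value is attained at $m_{01}=m_{10}=\beta/2$ and $m_{00}=m_{11}=(1-\alpha-\beta)_+/2$. Each calibration bound is half the corresponding separation bound.

At $\alpha=.014$ and $\beta=.308$, the bounds on DOpp, DOdds, DPC, and DC are $.336$, $.322$, $.168$, and $.161$. These match the numerically computed guarantees in [1, Table 4], row "Ours", target "Shape".

### 6.2 Trading Fairness for Discriminativeness

By symmetry between the groups, assume $a\ge b$.

**Proposition 2.** *An admissible representation exists if and only if $\beta\ge c_{10}(a-b-\alpha)_+$.*

*Proof.* Every $m\in\mathcal M$ has $m_{10}\ge a-\alpha-m_{11}\ge a-b-\alpha$, so (3c) gives necessity. For sufficiency, take $m_{11}=b$, $m_{00}=1-a$, $m_{10}=(a-b-\alpha)_+$, and $m_{01}=0$. ∎

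In our notation, Theorem 5 of [1] is the necessary condition
$$\beta\ge\frac{(a-b)\,r(1-r)}{p(1-p)}\,(a-b-\alpha).$$
Its coefficient is at most $c_{10}=\min\big(\frac{1-r}{p},\frac{r}{1-p}\big)$, because $(a-b)r\le1-p$ and $(a-b)(1-r)\le p$. Proposition 2 therefore implies that condition and gives the exact boundary.

## 7 Conclusion

The guarantees of Shen *et al.* follow from counting the cross-group pairs that share a representation and a label. One coupling gives the upper bounds, and one example attains them. Separation and calibration are affine functions of the same $2\times2$ table in the worst case, so they need no separate treatment. We have worked with binary attributes throughout. Whether a comparably small description exists for many sensitive groups is a question we leave open.
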